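# A Hölder Eckart–Young Theorem for Causal Quasitubal Tensors, with No Increase in Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasitubal algebra treats a tensor with infinitely long tubes as a matrix over a commutative C\*-algebra, and so provides an SVD with optimal truncations. When the tubes are impulse responses, these truncations need not be causal. We prove that causality can be restored without increasing the rank. If a causal tensor over $\mathbb C$ is within relative error $\varepsilon$ of some tensor of rank $r$, then it is within relative error $C\varepsilon^{\theta^r}$ of a causal tensor of rank at most $r$. This holds in the operator norm and in the Hilbert space norm. The constants $C$ and $\theta\in(0,1)$ are absolute, so the bound depends neither on the size of the tensor nor on the length of its tubes. A power loss is unavoidable: the exponent cannot exceed $1/(r+1)$. We do not determine the best exponent. The proof is a Gaussian elimination over the algebra of bounded analytic functions, in which the poles created by each pivot are removed at the same rank.

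## 1 Introduction

A linear time invariant system with $p$ inputs and $m$ outputs is a third order tensor: an $m\times p$ array of infinitely long impulse responses. A low rank approximation of this tensor routes the system through a few internal channels. To run in real time, the approximation must be causal, meaning that its output does not depend on future input.

The tubal framework [12, 13] is well suited to such data. It views a tensor as a matrix of tubes, and supplies an SVD whose truncations are optimal. The finite dimensional algebras with this property have recently been characterized [10, 14]. Mor and Avron [15] extended the framework to infinite dimensional tubes by embedding them in a commutative C\*-algebra of *quasitubes*, and proved Eckart–Young theorems in the operator norm and in the Hilbert space norm. They name time invariant systems and model order reduction among the intended applications.

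These applications meet an obstacle. The SVD uses adjoints, and the adjoint of a delay is an advance. Causal quasitubes form the algebra $H^\infty$ of bounded analytic functions on the disc, which is not closed under adjoints, and the rank $r$ truncation $[\mathcal X]_r$ of a causal tensor is in general not causal. The same issue is familiar from Brillinger's dynamic principal components [4]. Gersing [9] resolves it for factor models with infinitely many series, under a minimum phase assumption.

We therefore ask whether a causal tensor that is close to rank $r$ must be close to a *causal* tensor of rank $r$. For a fixed size and a fixed tube length, compactness says yes, but it gives nothing as the length grows. Our main result (Theorem 7.2) provides, for every complex causal $\mathcal X$, a causal $\mathcal Y$ of rank at most $r$ with

$$\|\mathcal X-\mathcal Y\|\le C\,\|\mathcal X\|^{1-\theta^r}\,\|\mathcal X-[\mathcal X]_r\|^{\theta^r}.$$

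Here the norm is either of the two norms above, and $C$ and $\theta$ are absolute. No spectral gap, smoothness or phase condition is assumed. The exponent cannot exceed $1/(r+1)$ (Proposition 3.3).

The closest earlier results are in function theory. Pisier [16] showed that decompositions of an analytic matrix function can be made analytic while controlling Schatten norms, but this does not control rank. Carleson's corona theorem [6] solves linear equations in $H^\infty$ with nondegenerate coefficients, and Brudnyi [5] proves approximation theorems for $H^\infty$ maps into certain complex manifolds. Our difficulty is that matrices of rank at most $r$ form a singular variety, and $\mathcal X$ may stay near its singular locus on large parts of the disc. To our knowledge, even for $2\times2$ tensors and $r=1$, no operator norm bound tending to zero uniformly in the tube length was known.

The proof lowers the rank by one step of Gaussian elimination and applies induction. Undoing that step requires division by the pivot, which has zeros. In Section 5 we construct a pivot whose zeros either form small clusters or lie where the whole tensor is negligible. In Section 6 we divide by such a pivot without increasing the rank. Both steps use a splitting lemma proved in Section 4.

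## 2 Preliminaries

### 2.1 Notations and Basic Definitions

All scalars are complex. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, padded with zeros. We write $\mathbb D$ for the open unit disc and $\mathbb T$ for the circle, with length normalized to 1. The Hardy spaces $H^2$ and $H^\infty$ may have vector or matrix values. Zeros are counted with multiplicity.

Let $b_w(z)=(z-w)/(1-\bar wz)$. The **pseudohyperbolic distance** $|b_w(z)|$ is a Möbius invariant metric on $\mathbb D$, with open balls $D(w,t)$.

A dyadic arc $I\subseteq\mathbb T$ has a **box** and a **top**,

$$S_I=\{\rho\zeta:\zeta\in I,\ 1-|I|\le\rho<1\},\qquad T_I=\{z\in S_I:|z|<1-|I|/2\}.$$

The tops tile $\mathbb D$, and their pseudohyperbolic diameters are bounded away from 1. Two sets **touch** if their closures meet in $\mathbb D$.

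The letters $C,c$ denote positive absolute constants that may change from line to line. The parameter $\delta$ lies in $(0,\delta_0]$ for a sufficiently small absolute $\delta_0$, so constants can be absorbed into powers of $\delta$.

### 2.2 Facts from Function Theory

Besides basic Hardy space theory [8], we use the following results.

**(F1)** (Beurling–Lax–Halmos [17].) If $Z\in H^\infty$ is $m\times p$ and has rank at most $r$ everywhere, then $Z=UV$ with $U,V\in H^\infty$ of sizes $m\times r$ and $r\times p$, where $\|U\|_\infty\le1$ and $\|V\|_\infty=\|Z\|_\infty$.

**(F2)** (Wiener–Masani [17, 21].) A bounded positive definite matrix function $W$ on $\mathbb T$ with bounded inverse equals $\Phi\Phi^*$ a.e., where $\Phi,\Phi^{-1}\in H^\infty$. The function $\Phi$ is unique up to a constant unitary right factor.

**(F3)** (Grauert–Röhrl [7, §30].) Every holomorphic vector bundle on $\mathbb C$ is trivial.

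**(F4)** ([8, Ch. VI].) If $\sum_{z_j\in S_I}(1-|z_j|)\le C_0|I|$ for every dyadic $I$, then $\sum_j(1-|b_{z_j}|^2)\le CC_0$ on $\mathbb D$.

**(F5)** (Three circles.) If $\|f\|_\infty\le1$ and $0<t<t'<1$, then $\sup_{D(w,t)}|f|\ge(\sup_{D(w,t')}|f|)^{\log t/\log t'}$.

## 3 Causal Quasitubes and Quasitubal Tensors

### 3.1 From Two-Sided to Causal Tubes

In [15], tubes are multiplied coordinatewise in an orthonormal basis. Quasitubes are the operators that commute with these multiplications, and they form a copy of $\ell_\infty$. For time invariant systems the product is convolution, which is diagonalized by $(x_k)\mapsto\sum_kx_kz^k$. The frontal slices are then indexed by $\mathbb T$ instead of $\mathbb Z$, and the quasitubes form $L^\infty(\mathbb T)$. We identify every tensor with its transform.

**Definition 3.1 (Norms and Rank).** For a measurable $\mathcal X:\mathbb T\to\mathbb C^{m\times p}$, let

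$$\|\mathcal X\|_{\rm op}=\operatorname*{ess\,sup}_{\mathbb T}\|\mathcal X(\zeta)\|,\qquad \|\mathcal X\|_{\mathcal H}^2=\int_{\mathbb T}\|\mathcal X(\zeta)\|_F^2 .$$

The **q-rank** of $\mathcal X$ is the essential supremum of the ranks of its slices. The **truncation** $[\mathcal X]_r$ keeps the leading $r$ terms of a measurably chosen SVD of each slice.

As in [15], the matrix Eckart–Young theorem, applied slice by slice, shows that $[\mathcal X]_r$ is a best approximation of q-rank at most $r$ in both norms.

**Definition 3.2 (Causality).** A tensor with $\|\mathcal X\|_{\mathcal H}<\infty$ is **causal** if its tubes vanish at negative times, that is, if $\mathcal X\in H^2$.

A causal tensor extends analytically to $\mathbb D$. Its minors vanish a.e. on $\mathbb T$ exactly when they vanish on $\mathbb D$, so its q-rank is its largest rank in $\mathbb D$. Causal tensors of finite operator norm are the matrices over $H^\infty$. By (F1), such a tensor has q-rank at most $r$ exactly when it is a cascade of two stable causal systems joined by $r$ channels.

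### 3.2 The Cost of Causality

Causal approximation cannot match truncation up to a constant factor, even if the singular values inside the disc are taken into account.

**Proposition 3.3.** Let $0<t<1$ and $r,k\ge1$.

1. Let $\mathcal X(z)=tI+zJ$, where $J$ is the nilpotent Jordan block of size $r+1$. In both norms, $\|\mathcal X-[\mathcal X]_r\|\le t^{r+1}$, while $\|\mathcal X-\mathcal Y\|\ge t$ for every causal $\mathcal Y$ of q-rank at most $r$.
2. Let $\mathcal X(z)=\begin{pmatrix}z^{2k+1}&tz^k\\tz^k&0\end{pmatrix}$. Then $\sigma_2(\mathcal X(z))\le t^{2-1/(k+1)}$ on $\mathbb D$, while $\|\mathcal X-\mathcal Y\|_{\rm op}\ge t$ for every causal $\mathcal Y$ of q-rank at most 1.

*Proof.* (1) On $\mathbb T$, the corner entry of $\mathcal X^{-1}$ has modulus $t^{-r-1}$, so $\sigma_{r+1}\le t^{r+1}$. Both norms of $\mathcal X-\mathcal Y$ dominate $\|tI-\mathcal Y(0)\|$, and $\mathcal Y(0)$ is singular.

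(2) We have $\sigma_2=|\det\mathcal X|/\sigma_1\le\min(t^2/|z|,\,t|z|^k)$, which gives the first claim. If $\|\mathcal X-\mathcal Y\|_{\rm op}<t$, Rouché's theorem gives $\mathcal Y_{11}$ exactly $2k+1$ zeros, and $\mathcal Y_{12}$ and $\mathcal Y_{21}$ exactly $k$ zeros each. This excludes $\mathcal Y_{11}\mathcal Y_{22}=\mathcal Y_{12}\mathcal Y_{21}$. ∎

## 4 Splitting Along Level Sets

The next lemma plays the role of the contours of Carleson [6] and Bourgain [3]. Its proof follows Wolff's approach to the corona theorem [8, Ch. VIII], with Uchiyama's exponential weight. Functions in this section take values in any finite dimensional normed space.

**Lemma 4.1 (Splitting).** Let $s\le0$ be subharmonic on a disc, with $e^s$ continuous, and harmonic on $\mathcal C=\{-2<s<-1\}$. Let $f$ be holomorphic on $\mathcal C$ with $\|f\|\le1$. Then $f=f_++f_-$ on $\mathcal C$, where $f_+$ is holomorphic on $\{s>-2\}$, $f_-$ is holomorphic on $\{s<-1\}$, and $\|f_\pm\|\le C$.

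*Proof.* By Montel's theorem it suffices to work on a slightly smaller concentric disc, which we rescale to $\mathbb D$. Fix smooth $\chi,\psi:\mathbb R\to[0,1]$ as follows. The function $\chi$ is 0 below $-5/3$ and 1 above $-4/3$. The function $\psi$ is 1 on $[-5/3,-4/3]$ and has compact support in $(-2,-1)$. We use the same letters for their compositions with $s$, which are smooth.

Let $v$ be a smooth solution of $\bar\partial v=f\,\bar\partial\chi$ near $\overline{\mathbb D}$. Then $f_-=\chi f-v$ and $f_+=(1-\chi)f+v$ are holomorphic on the required sets. It remains to choose $v$ bounded.

Let $h$ be a polynomial with values in the dual space, and let $k$ be holomorphic and zero-free on $\mathbb D$ with $\|h\|\le|k|^2$. On $\mathcal C$ put $q=\langle f,h\rangle/k$ and $\alpha=|\partial s|$. Then $|q|\le|k|$ and $\bar\partial\langle v,h\rangle=kq\,\bar\partial\chi$. Since $s$ is harmonic on $\mathcal C$, the product rule and the arithmetic-geometric mean inequality give

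$$\begin{aligned}
|\partial\bar\partial\langle v,h\rangle|&\le C\alpha^2|k|^2+|k'|^2+\tfrac12\psi^2|q'|^2,\\
\partial\bar\partial(\psi^2|q|^2)&\ge\tfrac12\psi^2|q'|^2-C\alpha^2|k|^2,\\
\partial\bar\partial\big(|k|^2\exp(e^s)\big)&\ge|k|^2\,\partial\bar\partial e^s\ge e^{-2}\alpha^2|k|^2 .
\end{aligned}$$

Set $\Theta=\psi^2|q|^2+|k|^2(1+C_0\exp(e^s))$, with $C_0$ a large absolute constant. By these inequalities, $\Theta+\operatorname{Re}\langle v,h\rangle$ is subharmonic on $\mathcal C$. It is also subharmonic off the support of $\psi$, where $v$ is holomorphic. Hence it is subharmonic on $\mathbb D$. Moreover, $0\le\Theta\le C|k|^2$.

Take $h(0)=0$, and let $k$ be outer with $|k|^2=\|h\|+\eta$ on $\mathbb T$. Apply the sub-mean value inequality at 0 to all unimodular multiples of $h$, and let $\eta\downarrow0$. This gives

$$\Big|\int_{\mathbb T}\langle v,h\rangle\Big|\le C\int_{\mathbb T}\|h\| .$$

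By the Hahn–Banach and F. and M. Riesz theorems, we may subtract a polynomial from $v$ so that $\|v\|\le C$ on $\mathbb T$. Finally, take $k=1$ and let $h$ be any constant of norm 1. The maximum principle for $\Theta+\operatorname{Re}\langle v,h\rangle$ gives $\|v\|\le C$ on $\mathbb D$. ∎

**Corollary 4.2.** Let $a\not\equiv0$ be a scalar function in $H^\infty$ with $\|a\|_\infty\le1$, and let $0<\tau<1$. Suppose that $\xi$ is constant on each component of $\{|a|<\tau\}$, vanishes elsewhere, and satisfies $\|\xi\|\le\lambda$. Then some $w\in H^\infty$ satisfies

$$\|w-\xi\|\le C\lambda\tau^{-4}|a|^2\quad\text{on }\mathbb D .$$

*Proof.* Apply Lemma 4.1 with $s=\log|a|/\log(1/\tau)$ and $f=\xi/a^2$, which is bounded by $\lambda\tau^{-4}$ on $\mathcal C$. Let $w=a^2f_+$ on $\{|a|>\tau^2\}$, and $w=\xi-a^2f_-$ on $\{|a|<\tau\}$. ∎

## 5 Causal Pivots

Throughout Sections 5 and 6, $G\in H^\infty$ is $m\times p$ with $\|G\|_\infty\le1$, and

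$$A=\{z\in\mathbb D:\|G(z)\|\ge\delta\}.$$

A **pivot** is a scalar function $a=y^TGx$, where $x,y\in H^\infty$ are vectors with $\|x\|_\infty,\|y\|_\infty\le1$.

**Proposition 5.1.** There are an absolute integer $K$ and a pivot $a$ such that every component of $\{|a|\le\delta^K\}$ that meets $A$ is compact and contains at most $K$ zeros of $a$.

This statement is related to stable rank theorems for $H^\infty$ [18], but we need bounds polynomial in $\delta$. We prepare its proof with two lemmas. The first is a form of the classical minimum modulus estimate.

**Lemma 5.2.** Let $\|f\|_\infty\le1$ and $0<t\le1/8$. Suppose that $|f(w)|\ge\beta>0$ for some $w\in\overline{D(z,t)}$. Then $f$ has at most $\log\beta/\log(3t)$ zeros in $D(z,2t)$, and $|f|\ge\beta^C$ on $\partial D(z,\rho)$ for some $\rho\in[t,2t]$.

*Proof.* Assume $z=0$. Each zero $\zeta$ in $D(0,2t)$ has $|b_\zeta(w)|\le3t$, which gives the count.

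The function $\log(1/|f|)$ is the sum of a nonnegative harmonic function and the terms $\log(1/|b_\zeta|)$, over the zeros $\zeta$ of $f$. Each summand $u$ satisfies

$$\frac1t\int_t^{2t}\max_{|z|=\rho}u(z)\,d\rho\le Cu(w).$$

For the harmonic part, and for $|\zeta|\ge3t$, this is Harnack's inequality. For $|\zeta|<3t$, the bound $|b_\zeta(z)|\ge\frac12\big||z|-|\zeta|\big|$ shows that the left side is at most $\log(1/t)+C$, while $u(w)\ge\log(1/(4t))$. Sum these inequalities and choose $\rho$. ∎

**Lemma 5.3.** There is a pivot $a_0$ with $\sup_{D(z,1/8)}|a_0|\ge\delta^C$ for every $z\in A$.

*Proof.* Fix an absolute $t_0\in(0,1/2)$, discs $D_I=D(c_I,t_0)\subset T_I$, and a smooth partition of unity $\{\chi_I\}$ on $\mathbb D$ with the following properties: $\chi_I=1$ on $D_I$, $|\nabla\chi_I|\le C/|I|$, and $\chi_I$ vanishes near every top that does not touch $T_I$. Call $I$ *active* if $T_I$ meets $A$.

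*Step 1: constant pivots on a tree of arcs.* We select a family $\mathcal S$ of active arcs, starting with the maximal ones. For $Q\in\mathcal S$, choose $z_Q\in T_Q$ and constant unit vectors $x_Q,y_Q$ such that $a_Q=y_Q^TGx_Q$ satisfies $|a_Q(z_Q)|\ge\delta$. The *children* of $Q$ are the maximal active arcs $I\subsetneq Q$ with $|a_Q|\le\delta^{K_0}$ on $D_I$. We add them to $\mathcal S$ and repeat.

For a large absolute $K_0$, the children of $Q$ have total length at most $|Q|/2$. To see this, take finitely many children $I$ and put

$$P=\sum_I\min\{\log(1/|b_{c_I}|),\ \log(1/t_0)\}.$$

This function is comparable to $\sum_I(1-|b_{c_I}|^2)$. Hence $P(z_Q)\ge c\sum|I|/|Q|$, and $P\le C$ by (F4), since the children are disjoint. Also, $P$ is harmonic off the discs $\overline{D_I}$ and vanishes on $\mathbb T$. The minimum principle gives $\log(1/|a_Q|)\ge cK_0\log(1/\delta)P$. Evaluating at $z_Q$ yields $\sum|I|\le C|Q|/K_0$, as claimed. Consequently,

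$$\sum_{Q\in\mathcal S,\ Q\subseteq I}|Q|\le2|I|\quad\text{for every dyadic } I.\tag{1}$$

Give each arc $I$ the label $\xi_I=(x_Q,y_Q)$, where $Q$ is the smallest selected arc containing $I$. Put $\xi_I=0$ if there is none. If $I$ is active, the selection rule and (F5) give

$$\sup_{D(c_I,t_0/2)}|a_Q|\ge\delta^{C_1}\tag{2}$$

for an absolute $C_1$.

*Step 2: the transitions are sparse.* Let $\xi=\sum_I\chi_I\xi_I$. Then $\|\bar\partial\xi\|\le C/(1-|z|)$. The support of $\bar\partial\xi$ avoids the discs $D_I$, and lies in the *border tops*, those that touch a top with a different label.

A border top in $S_{I_0}$ touches either $\partial S_{I_0}$ or $\partial S_Q$ for some selected $Q\subseteq I_0$. The arcs whose tops touch the boundary of a box $S_Q$ have total length at most $C|Q|$. By (1), the arcs of the border tops in $S_{I_0}$ therefore have total length at most $C|I_0|$.

Choose a maximal $(t_0/4)$-separated set $\{z_j\}$ in the support of $\bar\partial\xi$, ordered by increasing modulus. Partition the support into Borel sets $F_j\subset D(z_j,t_0/4)$. Each top contains boundedly many $z_j$, so (F4) applies with an absolute constant. Let $b_j=b_{z_j}$, and let $B$ be the Blaschke product with zeros $z_j$. On each disc $D(c_I,t_0/2)$ we have $|b_j|\ge t_0/2$ for all $j$, and hence $|B|\ge c$.

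*Step 3: making $\xi$ analytic.* Following Jones [11], let

$$k_j(z)=\Big(\frac{1-|z_j|^2}{1-\bar z_jz}\Big)^2\exp\Big(-\sum_{l\ge j}(1-|z_l|^2)\frac{1+\bar z_lz}{1-\bar z_lz}\Big).$$

With $\beta_l=(1-|z_l|^2)^2/|1-\bar z_lz|^2$, we have $|k_j|\le\beta_j\exp(-\sum_{l\ge j}\beta_l)$. Since $\beta\le e^\beta-1$, telescoping gives $\sum_j|k_j|\le1$. At $z_j$, the real part of the sum in the exponent is at most $2\sum_l(1-|b_l(z_j)|^2)\le C$. Thus $|k_j(z_j)|\ge c$, and $|k_j|\ge c$ on $F_j$ by Harnack's inequality.

For an integer $M\ge1$, define

$$v_j(z)=\frac{k_j(z)}\pi\int_{F_j}\frac{b_j(\zeta)^M\,\bar\partial\xi(\zeta)}{k_j(\zeta)(z-\zeta)}\,d\mathrm{Area}(\zeta),\qquad \Xi=B^M\xi-\sum_j(B/b_j)^Mv_j .$$

Then $\bar\partial v_j=1_{F_j}b_j^M\,\bar\partial\xi$ in the sense of distributions, and $\|v_j\|\le C(t_0/4)^M|k_j|$. So $\Xi$ is holomorphic and $\|\Xi\|_\infty\le C$. On $D(c_I,t_0/2)$ we have

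$$\|B^{-M}\Xi-\xi_I\|\le C2^{-M}.$$

Write $\Xi=(x,y)$, and take the least $M$ for which this bound is at most $\delta^{C_1}/6$. Then $M\le C\log(1/\delta)$. By (2), every active top contains a point where $|y^TGx|\ge c^{2M}\delta^{C_1}/2\ge\delta^C$. Dividing $x$ and $y$ by an absolute constant and applying (F5) completes the proof. ∎

*Proof of Proposition 5.1.* Assume $A\ne\emptyset$, and let $a_0=y_0^TGx_0$ be the pivot of Lemma 5.3. Apply Lemma 5.2 with $t=1/8$. For some $\tau_0=\delta^C$, every component of $\{|a_0|<\tau_0\}$ that meets $A$ lies in a disc $D(z,1/4)$.

Let $\mathcal N$ be a maximal $\delta$-separated subset of $A$, and put $\lambda=\tau_0^4\delta^{16}$. We perturb $a_0$ so that it is not too small at any point of $\mathcal N$.

Consider a component $\Gamma$ of $\{|a_0|<\tau_0\}$ containing $n\ge1$ points of $\mathcal N$. Then $n\le\delta^{-3}$. We use Bang's observation [2]: given unit vectors $e_1,\dots,e_n$, a signed sum $e$ of largest norm satisfies $|\langle e,e_i\rangle|\ge1$ for all $i$. So some unit vector has inner product of modulus at least $1/n$ with every $e_i$.

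Apply this first to leading right singular vectors of the matrices $G(w)$, for $w\in\Gamma\cap\mathcal N$, to obtain a unit vector $\xi_\Gamma$. Apply it again to the directions of the vectors $G(w)\xi_\Gamma$. We obtain a unit vector $\eta_\Gamma$ such that

$$|\eta_\Gamma^TG(w)\xi_\Gamma|\ge\delta/n^2\qquad(w\in\Gamma\cap\mathcal N).$$

These bound the leading coefficients of the quadratic polynomials

$$p_w(\mu)=(y_0(w)+\mu\eta_\Gamma)^TG(w)(x_0(w)+\mu\xi_\Gamma).$$

Choose $\mu_\Gamma\in[0,\lambda]$ at distance at least $\lambda/(5n)$ from their at most $2n$ roots. Then $|p_w(\mu_\Gamma)|\ge\lambda^2\delta^{14}$.

Apply Corollary 4.2 to the functions equal to $\mu_\Gamma\xi_\Gamma$ and $\mu_\Gamma\eta_\Gamma$ on each such $\Gamma$, and to zero elsewhere. It gives $\xi,\eta\in H^\infty$ that differ from these functions by at most $\delta^{15}|a_0|^2$ at each point. Let $a_1=(y_0+\eta)^TG(x_0+\xi)$, and fix $w\in\mathcal N$.

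- If $|a_0(w)|\ge10\lambda$, then $|a_1-a_0|\le3(\lambda+\delta^{15}|a_0|^2)$ gives $|a_1(w)|\ge\lambda$.
- Otherwise $w$ lies in some $\Gamma$, and $|a_1(w)-p_w(\mu_\Gamma)|\le400\lambda^2\delta^{15}$. Hence $|a_1(w)|\ge\lambda^2\delta^{14}/2$.

Thus $a=a_1/4$ is a pivot with $|a|\ge\delta^C$ on $\mathcal N$. Every $z\in A$ is within distance $\delta$ of $\mathcal N$. By Lemma 5.2 with $t=\delta$, the point $z$ is surrounded by a circle on which $|a|\ge\delta^C$ and which encloses at most $C$ zeros. Take $K$ larger than these constants. ∎

## 6 Division by a Pivot

**Proposition 6.1.** There is an absolute constant $L\ge1$ with the following property. Let $a$ be the pivot of Proposition 5.1, and let $Z\in H^\infty$ have q-rank at most $r$ and satisfy $\|Z-aG\|_\infty\le\delta^L$. Then some $Y\in H^\infty$ of q-rank at most $r$ satisfies $\|G-Y\|_\infty\le C\delta^{3/16}$.

Away from the zeros of $a$, the quotient $Z/a$ is already a good approximation. To extend it across a region where $G$ is small, we need a factorization in which *both* factors are small near that region. Balancing the factors creates monodromy, and the next lemma removes it cheaply when each hole contains many zeros. Flat unitary bundles are a standard tool in this setting [1, 20].

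**Lemma 6.2 (Balanced Factorization).** Let $\Omega$ be a domain with $\overline\Omega\subset\mathbb D$, bounded by finitely many disjoint piecewise smooth Jordan curves. Call the interiors of the inner curves its *holes*. Suppose that $g\in H^\infty$ satisfies $\|g\|_\infty\le1$ and $|g|\ge\tau>0$ on $\Omega$, and has at least $N$ zeros in each hole.

Let $U,V$ be holomorphic near $\overline\Omega$, of sizes $m\times r$ and $r\times p$. Let $\beta>\|UV\|$ be continuous on $\partial\Omega$, and let $u$ be the harmonic extension of $\log\beta$. Then $UV=U_1V_1$, where $U_1,V_1$ are holomorphic on $\Omega$, have the same sizes as $U,V$, and satisfy

$$\|U_1\|\le e^{u/2},\qquad\|V_1\|\le\tau^{-1/N}e^{u/2}.$$

*Proof.* On $\partial\Omega$ let $W=\beta(U^*U+tI)^{-1}$. For small $t>0$,

$$\|UW^{1/2}\|^2\le\beta,\qquad\|W^{-1/2}V\|^2\le\frac{\|UV\|^2+t\|V\|^2}\beta\le\beta.$$

Let $\pi:\mathbb D\to\Omega$ be the universal covering map. Its boundary values lie in $\partial\Omega$ a.e. By (F2), write $W\circ\pi=\Phi\Phi^*$. Uniqueness shows that each deck transformation multiplies $\Phi$ on the right by a constant unitary matrix. Thus $\Phi$ descends to a holomorphic isomorphism from a flat unitary bundle $\mathcal L$ over $\Omega$ onto $\Omega\times\mathbb C^r$. The logarithm of the norm of a holomorphic matrix function is subharmonic, so the boundary bounds give, on the cover and hence on $\Omega$,

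$$\|U\Phi\|\le e^{u/2},\qquad\|\Phi^{-1}V\|\le e^{u/2}.\tag{3}$$

We now extend $\mathcal L$ to the plane. The holonomy around a hole is unitarily equivalent to $e^{-2\pi i\Lambda}$, with $\Lambda$ diagonal and with diagonal entries in $[0,1)$. Let $P$ be a monic polynomial of degree $N$ whose zeros are $N$ of the zeros of $g$ in that hole. Equip the trivial bundle with the Hermitian metric $|P|^{2\Lambda/N}$. Off the zeros of $P$ this bundle is flat, with local orthonormal frames $P^{-\Lambda/N}$, and its holonomy around the hole is $e^{-2\pi i\Lambda}$.

Flat unitary bundles on an annulus are classified by their holonomy. We can therefore glue this model isometrically to $\mathcal L$ along a collar of the hole. Do this for every hole, and glue a flat bundle with the matching holonomy outside the outer curve. The result is a holomorphic bundle on $\mathbb C$, with a metric that is flat off a finite set $F$ of zeros of $g$.

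By (F3), this bundle has a holomorphic frame $\Psi$, which we view as a map from $\mathbb C^r$ to the fibers. By (F2), after multiplying $\Psi$ on the right by an invertible matrix over $H^\infty$, we may assume that its boundary values on $\mathbb T$ are isometries a.e.

Both $\|\Psi\|$ and $|g|^{1/N}\|\Psi^{-1}\|$ are subharmonic on $\mathbb D\setminus F$. They are bounded near $F$, because $0\le\Lambda<I$ and $P$ divides $g$. They are also bounded near $\mathbb T$, with boundary values at most 1. Hence both are at most 1 throughout. Now $U_1=U\Phi\Psi$ and $V_1=\Psi^{-1}\Phi^{-1}V$ are single valued on $\Omega$, and (3) gives the stated bounds. ∎

*Proof of Proposition 6.1.* If $A$ is empty, take $Y=0$. Otherwise $a\not\equiv0$. Choose a regular value $\tau\in(\delta^{K+1},\delta^K)$ of $|a|$, and let $N=16(K+1)$. Then $\tau^{-1/N}\le\delta^{-1/16}$.

Call a component of $\{|a|\le\tau\}$ *thin* if it is compact and contains at most $N$ zeros of $a$. Let $E$ be the union of the remaining components. It is closed in $\mathbb D$ and has smooth boundary. By Proposition 5.1,

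$$\|G\|<\delta\quad\text{on }E.\tag{4}$$

*Step 1: dividing out the zeros in thin components.* We remove one zero from each thin component at a time. Suppose that $g$ is $a$ divided by a Blaschke product, and that $Z_g\in H^\infty$ has q-rank at most $r$ and satisfies $\|Z_g-gG\|_\infty\le\varepsilon\le1$. Initially $g=a$ and $Z_g=Z$. By (F1), $Z_g=UV$ with $\|U\|_\infty\le1$ and $\|V\|_\infty\le2$.

Choose a zero $z_j$ of $g$ in each thin component that still contains one. Then $\|U(z_j)V(z_j)\|\le\varepsilon$. Let $\Pi_j$ be the spectral projection of $U(z_j)^*U(z_j)$ for the eigenvalues at most $\varepsilon$. It follows that

$$\|U(z_j)\Pi_j\|\le\sqrt\varepsilon,\qquad\|(I-\Pi_j)V(z_j)\|\le\sqrt\varepsilon.$$

The $z_j$ are zeros of $a$ in distinct components of $\{|a|<\tau\}$. Corollary 4.2 therefore provides $\tilde U,\tilde V\in H^\infty$, of norm at most $C\tau^{-4}\sqrt\varepsilon$, with

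$$\tilde U(z_j)=U(z_j)\Pi_j,\qquad\tilde V(z_j)=(I-\Pi_j)V(z_j).$$

The product $(U-\tilde U)(V-\tilde V)$ vanishes at every $z_j$, so it is divisible by their Blaschke product $B$. Division by $B$ preserves q-ranks and sup norms. The quotient thus approximates $(g/B)G$ within $C\tau^{-8}\sqrt\varepsilon$.

After $N$ rounds, $g$ has no zeros in thin components and retains all the zeros of $a$ in $E$. In every round the error is at most $(C\tau^{-8})^2\delta^{L2^{-N}}$, which is at most $\delta\tau$ for a large absolute $L$.

We have $|a|\le|g|\le1$, and the minimum principle on the thin components gives $|g|\ge\tau$ off $E$. Therefore $Y_1=Z_g/g$ satisfies

$$\|Y_1-G\|\le\delta\quad\text{on the closure of }\mathbb D\setminus E\text{ in }\mathbb D.\tag{5}$$

*Step 2: balancing.* Take $\rho<1$ such that the circle $|z|=\rho$ is transversal to $\partial E$. Almost every $\rho$ qualifies. Each component $\Omega$ of $\rho\mathbb D\setminus E$ is bounded by finitely many disjoint piecewise smooth Jordan curves.

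An inner boundary curve of $\Omega$ lies in $\partial E$, so $|a|=\tau$ on it. By the maximum principle, it bounds a compact component of $\{|a|\le\tau\}$. That component is not thin, so it contains more than $N$ zeros of $g$.

On each $\Omega$, let $\omega$ be the harmonic measure of $E\cap\partial\Omega$, and put $\omega=1$ on $E\cap\rho\mathbb D$. Then $s=-2\omega$ is continuous and subharmonic on $\rho\mathbb D$, and harmonic off $E$.

Factor $Z_g$ by (F1), divide the second factor by $g$, and apply Lemma 6.2 on each $\Omega$ with $\beta=\|Y_1\|+\delta$. By (4) and (5), $\beta\le3\delta$ on $E\cap\partial\Omega$, and $\beta\le3$ on the rest of the boundary. Hence $Y_1=U_1V_1$ on $\rho\mathbb D\setminus E$, with inner dimension $r$ and

$$\|U_1\|\le2\delta^{\omega/2},\qquad\|V_1\|\le2\delta^{\omega/2-1/16}.\tag{6}$$

*Step 3: extending the factors.* On $\mathcal C=\{1/2<\omega<1\}$ we have $\|U_1\|\le2\delta^{1/4}$. By Lemma 4.1, $U_1=f_++f_-$ there, with $\|f_\pm\|\le C\delta^{1/4}$. Define

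$$U_2=U_1-f_+\ \text{ on }\{\omega<1\},\qquad U_2=f_-\ \text{ on }\{\omega>1/2\}.$$

This function is holomorphic on $\rho\mathbb D$. Define $V_2$ in the same way, with $\delta^{3/16}$ in place of $\delta^{1/4}$.

On $\{\omega<1\}$, the bounds (5) and (6) give

$$\|U_2V_2-G\|\le\|U_2-U_1\|\,\|V_1\|+\|U_2\|\,\|V_2-V_1\|+\delta\le C\delta^{3/16}.$$

By (4) and the two-constants theorem, $\|G\|\le\delta^\omega$. So on $\{\omega=1\}$ we have both $\|G\|\le\delta$ and $\|U_2V_2\|\le C\delta^{7/16}$.

Thus $U_2V_2$ has rank at most $r$ and is within $C\delta^{3/16}$ of $G$ on all of $\rho\mathbb D$. Let $\rho\to1$ and apply Montel's theorem. The limit still has rank at most $r$, since its minors of order $r+1$ vanish. ∎

## 7 Causal Low Rank Approximation

We first prove the theorem in terms of singular values inside the disc.

**Theorem 7.1.** There are absolute constants $C_*$ and $\kappa\in(0,1)$ with the following property. Let $r\ge0$, and let $G\in H^\infty$ be a complex matrix of any size with $\|G\|_\infty\le1$ and $\sigma_{r+1}(G(z))\le\varepsilon$ for all $z\in\mathbb D$. Then some $Y\in H^\infty$ of q-rank at most $r$ satisfies

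$$\|G-Y\|_\infty\le C_*\varepsilon^{\kappa^r}.$$

*Proof.* Let $C_2\ge\delta_0^{-3/16}$ be at least the constant in the conclusion of Proposition 6.1. Put $C_*=4C_2^2$ and $\kappa=3/(16L)$. We may assume $\varepsilon>0$, and we argue by induction on $r$. For $r=0$, take $Y=0$.

For $r\ge1$, define $\delta$ by $\delta^L=4C_*\varepsilon^{\kappa^{r-1}}$. It suffices to achieve error $C_2\delta^{3/16}$, because $\kappa\le1/2$ gives

$$C_2\delta^{3/16}=C_2(4C_*)^\kappa\varepsilon^{\kappa^r}\le C_*\varepsilon^{\kappa^r}.$$

If $\delta>\delta_0$, then $Y=0$ does this. Otherwise, let $a=y^TGx$ be the pivot of Proposition 5.1, and set

$$R=aG-Gx\,y^TG.$$

We use Wedderburn's rank reduction [19]: if $M$ has rank at most $r$, then $(y^TMx)M-Mxy^TM$ has rank at most $r-1$. Indeed, when $y^TMx\ne0$, its kernel contains both $\ker M$ and $x\notin\ker M$. The general case follows by perturbing $x$ and $y$.

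At each $z$, take $M$ to be the rank $r$ truncation of $G(z)$. Replacing $G(z)$ by $M$ changes $R(z)$ by at most $4\varepsilon$. Hence $\sigma_r(R(z))\le4\varepsilon$. Also $\|R\|_\infty\le2$.

By induction, applied to $R/2$, there is $R'\in H^\infty$ of q-rank at most $r-1$ with

$$\|R-R'\|_\infty\le2C_*(2\varepsilon)^{\kappa^{r-1}}\le\delta^L.$$

Then $Z=Gxy^TG+R'$ has q-rank at most $r$, and $\|Z-aG\|_\infty\le\delta^L$. Proposition 6.1 completes the induction. ∎

**Theorem 7.2 (Causal Eckart–Young).** There are absolute constants $C$ and $\theta\in(0,1)$ with the following property. Let $m,p,r\ge1$, and let $\|\cdot\|_\square$ be $\|\cdot\|_{\rm op}$ or $\|\cdot\|_{\mathcal H}$. For every complex causal $m\times p$ tensor $\mathcal X$ with $\|\mathcal X\|_\square<\infty$, there is a causal $\mathcal Y$ of q-rank at most $r$ such that

$$\|\mathcal X-\mathcal Y\|_\square\le C\,\|\mathcal X\|_\square^{1-\theta^r}\,\|\mathcal X-[\mathcal X]_r\|_\square^{\theta^r}.$$

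No such inequality holds with an exponent larger than $1/(r+1)$ in place of $\theta^r$, even if the constant may depend on $m$, $p$ and $r$.

*Proof.* Normalize $\|\mathcal X\|_\square=1$, and let $\varepsilon=\|\mathcal X-[\mathcal X]_r\|_\square\le1$. If $\varepsilon=0$, take $\mathcal Y=\mathcal X$.

*Operator norm.* The maximum principle for the exterior power of $\mathcal X$ gives, for $z\in\mathbb D$,

$$\sigma_{r+1}(\mathcal X(z))^{r+1}\le\|\wedge^{r+1}\mathcal X(z)\|\le\operatorname*{ess\,sup}_{\mathbb T}\sigma_1\cdots\sigma_{r+1}\le\varepsilon.$$

Theorem 7.1 then gives error at most $C_*\varepsilon^\gamma$, where $\gamma=\kappa^r/(r+1)$.

*Hilbert space norm.* Let $h$ be the outer function with $|h|=1+\sigma_1(\mathcal X)+\sigma_{r+1}(\mathcal X)/\varepsilon$ on $\mathbb T$. Its $L^2$ norm is at most 3. The causal tensor $\mathcal X/h$ has operator norm at most 1, and $\sigma_{r+1}(\mathcal X/h)\le\varepsilon$ a.e. on $\mathbb T$.

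Apply the first part to $\mathcal X/h$ and multiply the result by $h$. This gives a causal $\mathcal Y$ of q-rank at most $r$ with $\|\mathcal X(\zeta)-\mathcal Y(\zeta)\|\le C_*\varepsilon^\gamma|h(\zeta)|$ a.e. The slices of $[\mathcal X]_r-\mathcal Y$ have rank at most $2r$, so

$$\|\mathcal X-\mathcal Y\|_{\mathcal H}\le\varepsilon+\sqrt{2r}\,(\varepsilon+3C_*\varepsilon^\gamma)\le C\sqrt r\,\varepsilon^\gamma.$$

The better of $\mathcal Y$ and 0 has error at most

$$\min(1,C\sqrt r\,\varepsilon^\gamma)\le(C\sqrt r)^{1/r}\varepsilon^{\gamma/r}\le C\varepsilon^{\gamma/r}.$$

Since $r(r+1)\le3^r$, the choice $\theta=\kappa/3$ covers both norms. The last assertion follows from Proposition 3.3(1), by letting $t\to0$. ∎

The operator norm statement also holds for continuous time systems, because the Cayley transform identifies $H^\infty$ of a half-plane with $H^\infty$ of the disc and preserves norms and ranks.

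## 8 Computational Point of View

As in [15], one would like the approximation to have a finite representation.

**Corollary 8.1.** In Theorem 7.2, assume either that the norm is $\|\cdot\|_{\mathcal H}$, or that $\mathcal X$ is continuous on $\overline{\mathbb D}$. For every $\eta>0$, the bound holds up to an additive $\eta$ with $\mathcal Y=\mathcal U\mathcal V$, where $\mathcal U$ and $\mathcal V$ are polynomial matrices of sizes $m\times r$ and $r\times p$.

*Proof.* By (F1), the approximations constructed above factor as $UV$ with $U,V$ holomorphic on $\mathbb D$ and inner dimension $r$. The dilation $f\mapsto f(\rho\,\cdot)$ contracts both norms, and $\mathcal X(\rho\,\cdot)\to\mathcal X$ as $\rho\to1$. Fix $\rho$ close to 1, and replace $U(\rho\,\cdot)$ and $V(\rho\,\cdot)$ by Taylor polynomials of high degree. ∎

In particular, the approximation of a stable rational system can be realized by two finite filters joined by $r$ channels. This is an existence statement. We give no bound on the degrees and no efficient algorithm, and the value of $\theta$ produced by the proof is far too small for numerical use.

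## 5555

## 9 Conclusions and Future Directions

Causality destroys the exact optimality of quasitubal truncation, but the truncation error still controls the best causal error at the same rank. The control is by a power that depends only on the rank. For example, if $a,b,c,d$ are analytic and bounded by 1 on the disc and $|ad-bc|\le\varepsilon$, then they are within $C\varepsilon^{\theta'}$ of four bounded analytic functions satisfying the identity exactly, for an absolute $\theta'>0$. This follows from Theorem 7.1, since $\sigma_2^2\le|\det|$ for a $2\times2$ matrix.

The best exponent lies between $\theta^r$ and $1/(r+1)$. Our argument loses a constant factor in the exponent at each elimination step, and we do not know whether an exponent polynomial in $1/r$ is possible. We have also not shown that a real system has a real approximation of the same rank. A third problem is to compute the approximation from a state space realization, with control on its order.
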